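# The exact honest expected length for transported complier effects with weak first stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence sets for a target complier effect when encouragement, receipt and outcome are recorded in a source sample and only covariates are recorded in a target sample. Over laws with effective strength at least $t_0$, the minimax honest expected length is known to have order $\min\{1,t_0^{-1/2}\}$. We determine its exact value for every $t_0$. It equals $v_\alpha(4\varepsilon(1-\varepsilon)t_0)$, where $\varepsilon$ is the overlap constant and $v_\alpha$ is the value of a bivariate Gaussian ratio problem. Every fixed transport geometry has the same curve after an explicit rescaling. We obtain $v_\alpha$ in closed form on an explicit range of weak strengths, and to second order at large strengths, where the correction involves the first zero of the Airy function. With target weights learned on $k_n$ cells, the exact oracle value is attained when $k_n=o(n)$. The oracle order is attained if and only if $k_n=O(n)$. When $k_n\log k_n=o(n)$, the source cell probabilities and the propensity can also be learned at no cost.

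## 1 Introduction

A transported complier effect is the ratio of two reweighted encouragement contrasts [Imbens and Angrist, 1994; Chen and Huang, 2025]. Inference is hard when the denominator $\mu_n$ is small or the second moment $\kappa_n$ of the transport weights is large. CausalSmith [2026] combined the two difficulties in the effective strength $t_n=n\mu_n^2/\kappa_n$. That paper proved that the minimax expected length of oracle honest sets, over laws with $t_n\ge t_0$, satisfies

$$\frac{3(1-\alpha)^2}{16}\le\frac{V^\star(t_0)}{\min\{1,t_0^{-1/2}\}}\le\max\Big\{2,\ 4\sqrt{\frac{8}{\alpha\varepsilon^2}}+\frac8{\varepsilon^2}\Big\}.$$

At the 95% level the left side is $0.169$ and the right side exceeds $133$. The same order was obtained with weights learned on $k_n=o(\sqrt n)$ cells of a known design. Sharp constants, the shape of the curve at weak strength, and learning of the propensity were left open.

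Theorem 1 replaces the two bounds by the identity

$$V^\star(t_0)=v_\alpha\big(4\varepsilon(1-\varepsilon)t_0\big)\qquad\text{for every }t_0>0,$$

where $v_\alpha$ depends on the level alone. Under balanced assignment the value is $v_\alpha(t_0)$, whatever the transport weights.

Theorem 2 evaluates this curve. At the 95% level,

$$v_\alpha(\tau)=2\int_0^1\Phi\Big(\Phi^{-1}(0.95)-\frac{\sqrt\tau\,x}{\sqrt{1+x^2}}\Big)dx\qquad\text{for }\tau\le2.41,$$

and, with rounded constants,

$$v_\alpha(\tau)=\frac{7.84}{\sqrt\tau}\big\{1-4.68\,\tau^{-1/3}+o(\tau^{-1/3})\big\}\qquad\text{as }\tau\to\infty.$$

Theorems 3 and 4 treat learned weights. The exact value survives for $k_n=o(n)$ and the order survives for $k_n=O(n)$. If $k_n/n$ is unbounded, no procedure has smaller worst-case length than a set that ignores the data.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 state the oracle and feasible results, and Section 6 discusses their limits. The appendices contain the proofs.

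## 2 Related work

### 2.1 Comparison with the closest results

CausalSmith [2026] is the direct predecessor. We keep its estimand, model and risk, and sharpen its guarantee from an order to a value. Its lower bound bounds total variation along a single outcome tilt. Ours uses a two-parameter Gaussian limit and lets nature choose the correlation between outcome and receipt among noncompliers.

Ma [2023] proves uniform coverage of score inversion for a complier effect in one population. Smucler et al. [2025] show that its diameter matches that of the efficient Wald interval at each fixed law. Schlemper and Moreira [2026] study how to compute weak-instrument confidence sets. These results do not give a minimax length under weak identification.

Pratt [1961] expressed expected length as an integral of acceptance probabilities and minimized it at one point by one-sided tests. Evans et al. [2005] showed that the truncated Pratt set is minimax for a normal mean in a short interval. Our closed form is a counterpart for a ratio, with an unbounded denominator and an arbitrary correlation as nuisance parameters. The new step is a pairing of null values that handles both.

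Levit [1980] and Bickel [1981] obtained second-order minimax estimation risk from a principal Dirichlet eigenvalue. We use their idea of a squared eigenfunction as prior and its logarithmic derivative as correction. Here the loss is length, and the eigenproblem has a linear potential.

Zhao [2026] uses limit experiments to bound honest length after causal discovery. Zeng et al. [2024] study estimation of average effects with many discrete cells. Neither concerns a weakly identified ratio.

Several tools are borrowed. The Gaussian weak-instrument limit goes back to Staiger and Stock [1997], and the passage to and from a limit experiment follows Le Cam's method [van der Vaart, 1998; Müller, 2011]. We condition as in Moreira [2003], switch rules under strong identification as in Elliott et al. [2015], and use folded-normal critical values as in Armstrong and Kolesár [2018]. Compliance types are assigned as in Balke and Pearl [1997]. The many-cell converse is a second-moment argument of the kind used by Paninski [2008].

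## 3 Setup and assumptions

Laws may change with $n$, and we often drop that index. The standard normal density and distribution function are $\varphi$ and $\Phi$. Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $\lambda$ be Lebesgue measure on $\Theta=[-1,1]$.

### 3.1 Sampling and instrument structure

**Assumption 1 (Encouragement design).** In both populations, $D(z)\in\{0,1\}$, $Y(d)\in[0,1]$ and $D(1)\ge D(0)$. In the source, $Z$ is independent of the potential variables given $X$, with $e(X)=P(Z=1\mid X)\in[\varepsilon,1-\varepsilon]$. The observed variables are $D=D(Z)$ and $Y=Y(D)$.

**Assumption 2 (Two samples).** We observe $n$ i.i.d. source records $(X,Z,D,Y)$ and, independently, $N$ i.i.d. target covariates, where $N/n\to c\in(0,\infty)$.

### 3.2 Transport and dispersion

Let $\Delta=(\Delta_Y,\Delta_D)$ be the source conditional mean of $\big(Y(D(1))-Y(D(0)),\,D(1)-D(0)\big)$ given $X$.

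**Assumption 3 (Transport).** The target covariate law has density $w$ with respect to the source covariate law $P_S^X$. The target conditional mean of $Y(D(1))-Y(D(0))$ is $\Delta_Y$. The target complier share is $\mu=\mathbb E_S[w\Delta_D]>0$.

**Assumption 4 (Weights).** For positive integers $k_n\to\infty$, we have $w\le2k_n$ and $\kappa=\mathbb E_S[w^2]\le k_n$.

These are the conditions of CausalSmith [2026], apart from two rate restrictions. The first, $k_n=o(\sqrt n)$, is stated where we use it. The second, $\mu_n\to0$, holds for every array in our lower bounds and is not used in our upper bounds. The theorems therefore hold with or without it.

### 3.3 Model classes, estimand, and risk

The estimand $\theta_T\in\Theta$ is the mean of $Y(1)-Y(0)$ among target compliers. Put

$$H=\frac Z{e(X)}-\frac{1-Z}{1-e(X)},\qquad W=(2Y-1,\,2D-1).$$

Monotonicity, randomization and transport give, respectively,

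$$|\Delta_Y|\le\Delta_D\le1,\qquad \mathbb E_S[HW\mid X]=2\Delta(X),\qquad \mathbb E_S[w\Delta]=\mu\,(\theta_T,1).\tag{1}$$

Besides $t_n=n\mu^2/\kappa$, we need a dispersion and a strength that account for the propensity:

$$\nu=\mathbb E_S\Big[\frac{w^2}{4e(1-e)}\Big],\qquad m_n=\mu\sqrt{n/\nu}.$$

Write $\beta_\varepsilon=4\varepsilon(1-\varepsilon)$. Then $1\le\kappa\le\nu\le\kappa/\beta_\varepsilon$ and $m_n^2=t_n\kappa/\nu$.

**Definition 1 (Model classes).** The class $\mathcal P_n$ consists of the laws satisfying Assumptions 1–4. It has the following subclasses.

- **(Fixed geometry.)** A geometry $\mathfrak g$ is a sequence of triples $(P_S^X,w,e)$ allowed by these assumptions. The slice $\mathcal P_n(\mathfrak g)$ contains the laws with its $n$th triple.
- **(Regular cells.)** In $\mathcal N_n^{\rm reg}$, the covariate takes values in $\{1,\dots,k_n\}$ with source masses $q_x\in[c_-/k_n,\,c_+/k_n]$, for fixed $0<c_-\le1\le c_+$.
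- **(Uniform cells.)** In $\mathcal N_n\subseteq\mathcal N_n^{\rm reg}$, we have $q_x=1/k_n$ and $e=1/2$.

**Definition 2 (Honesty and minimax values).** Sets $C_n\subseteq\Theta$ with measurable graphs are *honest* over classes $\mathcal Q_n$ if

$$\liminf_n\inf_{P\in\mathcal Q_n}P(\theta_T\in C_n)\ge1-\alpha.$$

Their *risk* at $t_0$ is $\limsup_n\sup\{\mathbb E_P\lambda(C_n):P\in\mathcal Q_n,\ t_n\ge t_0\}$. The infimum of the risk over honest sequences is denoted as follows.

| Value | Class | Inputs besides the two samples |
|---|---|---|
| $V^\star(t_0)$ | $\mathcal P_n$ | $w,e$ |
| $V^\star_{\mathfrak g}(t_0)$ | $\mathcal P_n(\mathfrak g)$ | $w,e$ |
| $V^{\rm cell}(t_0)$ | $\mathcal N_n$ | none |
| $V^{\rm reg}(t_0)$ | $\mathcal N_n^{\rm reg}$ | $q,e$ |
| $V^{\rm free}(t_0)$ | $\mathcal N_n^{\rm reg}$ | none |

The definitions give $V^{\rm cell}\le V^{\rm reg}\le V^{\rm free}$.

## 4 Oracle minimax values

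The limit problem is that of Fieller [1954], with a positive denominator and a bounded ratio.

**Definition 3 (Gaussian value).** Let $R_\rho$ be the $2\times2$ correlation matrix with known off-diagonal entry $\rho\in[-1,1]$. Observe

$$G=(A,B)\sim\mathsf N\big(m(\theta,1),R_\rho\big),\qquad m>0,\ \theta\in\Theta.$$

A *rule* is a Borel map $f:\mathbb R^2\times\Theta\to[0,1]$, read as the probability of retaining a candidate value. It is *valid* if $\mathbb E_{m,\theta}f(G,\theta)\ge1-\alpha$ for all $m,\theta$. Its length is $L_f(m,\theta)=\mathbb E_{m,\theta}\int_\Theta f(G,\vartheta)\,d\vartheta$. Set

$$v_\alpha(\tau,\rho)=\inf_{f\text{ valid}}\ \sup_{m^2\ge\tau,\ \theta\in\Theta}L_f(m,\theta),\qquad v_\alpha(\tau)=\sup_{|\rho|<1}v_\alpha(\tau,\rho).$$

The next procedure carries Gaussian rules over to the data. Let $\mathcal S$ be the set of positive semidefinite $2\times2$ matrices with diagonal entries at most one.

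**Algorithm 1 (Confidence set for threshold $\tau$ and tolerance $\eta\in(0,1)$).**

1. Set aside the first $b_n=\lfloor\sqrt n\rfloor$ source records. With $K_n=\lfloor b_n^{1/3}\rfloor$, put
$$U_n=\frac{1+\big[(Z_1+\dots+Z_{b_n})\bmod K_n\big]}{K_n}.$$
2. From the other records, with $a_i=w(X_i)H_i$ and $0/0=0$, compute
$$G_n=(A_n,B_n)=\frac{\sum a_iW_i}{(\sum a_i^2)^{1/2}},\qquad\widehat\Sigma_n=\frac{\sum a_i^2W_iW_i^\top}{\sum a_i^2}\in\mathcal S.\tag{2}$$
3. Put $\gamma^2=1+2\eta$. For each integer $|j|<1+1/\eta$, let $\rho_j=j\eta/\gamma^2$. Choose a valid rule $f_j$ for $\rho_j$ that attains $v_\alpha(\tau/\gamma^2,\rho_j)$ to within $\eta$. With $\xi\sim\mathsf N(0,I_2)$, define
$$\widetilde f(g,\Sigma,\vartheta)=\sum_j\Big(1-\Big|\frac{\Sigma_{12}}\eta-j\Big|\Big)_+\mathbb Ef_j\Big(\frac{g+(\gamma^2R_{\rho_j}-\Sigma)^{1/2}\xi}\gamma,\vartheta\Big),$$
omitting terms of weight zero.
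4. If $B_n\le\eta^{-2}$, report $\{\vartheta\in\Theta:U_n\le\widetilde f(G_n,\widehat\Sigma_n,\vartheta)\}$. Otherwise report $\{\vartheta\in\Theta:|\vartheta-A_n/B_n|\le\eta\}$.

The output is a deterministic function of the data, as Definition 2 requires.

**Theorem 1 (Exact oracle frontier).** Suppose $k_n=o(\sqrt n)$, and let $t_0>0$.

- **(Global value.)** $V^\star(t_0)=v_\alpha(\beta_\varepsilon t_0)$.
- **(Fixed geometry.)** For every geometry, $V_{\mathfrak g}^\star(t_0)=v_\alpha(\beta_{\mathfrak g}t_0)$, where $\beta_{\mathfrak g}=\liminf_n\kappa_n/\nu_n$.

Each value is attained by Algorithm 1 with a slowly vanishing tolerance, and the attaining sequence is honest over all of $\mathcal P_n$.

A geometry thus matters through one number. The index $n\mu^2/\kappa$ fixes the order of the length, while $n\mu^2/\nu$ fixes its value.

Write $z_1=\Phi^{-1}(1-\alpha)$ and $z_2=\Phi^{-1}(1-\alpha/2)$. Let $-\mathsf a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

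**Theorem 2 (Evaluation of the frontier).**

- **(All strengths.)** For every $\tau>0$,
$$2\int_0^1\Phi\Big(z_1-\frac{\sqrt\tau\,x}{\sqrt{1+x^2}}\Big)dx\ \le\ v_\alpha(\tau)\ \le\ \min\Big\{2(1-\alpha),\frac{4z_2}{\sqrt\tau}\Big\}.\tag{3}$$
- **(Closed form.)** The first inequality is an equality whenever $\sqrt{\tau/2}\le z_1-\Phi^{-1}(2^{-1/2})$.
- **(Large strength.)** As $\tau\to\infty$,
$$v_\alpha(\tau)=\frac{4z_2}{\sqrt\tau}\big\{1-2\mathsf a\,\tau^{-1/3}+o(\tau^{-1/3})\big\}.\tag{4}$$

The hardest laws differ at the two ends. At weak strength, outcome and receipt are uncorrelated and the effect is zero. At large strength, they are almost perfectly correlated and the effect is near an endpoint of $\Theta$. The set of Anderson and Rubin [1949] attains the leading term of (4). The second term is attained by shifting its acceptance region according to a conditioning statistic.

## 5 Cell weight learning

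Let $p_x$ be the target mass of cell $x$ and $\widehat p_x$ its empirical frequency. When $q$ and $e$ are known, we run Algorithm 1 with $\widehat w(x)=\widehat p_x/q_x$ in place of $w$.

When they are unknown, we post-stratify. Among the records used in step 2, let $n_{xz}$ be the number with $(X,Z)=(x,z)$, and let $\overline W_{xz}$ be their mean of $W$. We use the same formula for $G_n$, with

$$a_i=\frac{n\,\widehat p_{X_i}(2Z_i-1)}{n_{X_iZ_i}},\qquad\widehat\Sigma_n=\frac{\sum a_i^2(W_i-\overline W_{X_iZ_i})(W_i-\overline W_{X_iZ_i})^\top}{\sum a_i^2}\in\mathcal S.\tag{5}$$

**Theorem 3 (Exact feasible attainment).** Let $t_0>0$.

- **(Known design.)** If $k_n=o(n)$, then $V^{\rm cell}(t_0)=v_\alpha(t_0)$ and $V^{\rm reg}(t_0)=v_\alpha(\beta_\varepsilon t_0)$.
- **(Unknown design.)** If $k_n\log k_n=o(n)$, then $V^{\rm free}(t_0)=v_\alpha(\beta_\varepsilon t_0)$.

In these ranges, learning leaves even the constant unchanged. The next result locates the cell count at which it fails.

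**Theorem 4 (Sharp cell threshold).**

- **(At most linear growth.)** If $k_n=O(n)$, there is $C<\infty$ such that, for all $t_0>0$,
$$v_\alpha(t_0)\le V^{\rm cell}(t_0)\le V^{\rm reg}(t_0)\le C\min\{1,t_0^{-1/2}\}.$$
- **(Faster growth.)** If $\limsup_nk_n/n=\infty$, then for all $t_0>0$,
$$V^{\rm cell}(t_0)=V^{\rm reg}(t_0)=V^{\rm free}(t_0)=2(1-\alpha).$$

The length $2(1-\alpha)$ is what one gets by reporting $\Theta$ with probability $1-\alpha$ and the empty set otherwise. The failure is due to weight learning. If $w$ is also supplied, the proof of the first part gives length $O(t_0^{-1/2})$ for any $k_n$.

Cells are not essential to exact attainment.

**Proposition 1 (General covariates).** Suppose $k_n=o(\sqrt n)$, $e$ is known, and $\mathcal Q_n\subseteq\mathcal P_n$. Let $\widehat w$ be computed from the target sample and $o(n)$ source records. Assume $|\widehat w-w|\le\epsilon_nw$ almost everywhere, where $\epsilon_n\to0$ in probability uniformly over $\mathcal Q_n$. Then for each $t_0$, some sequence that does not use $w$ is honest over $\mathcal Q_n$ and has risk at most $V^\star(t_0)$.

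No rate is required of $\epsilon_n$. The reason is the first inequality in (1): a weak first stage makes the bias from wrong weights correspondingly small.

## 6 Discussion and limitations

Theorems 1 and 2 give a numerical benchmark for design. Under balanced assignment and $t_0=1$, the minimax expected length of a 95% set is $1.77$, in a parameter space of length $2$. At large $t_0$ the leading constant is $7.84$, and the exact curve approaches it slowly, with relative error of order $t_0^{-1/3}$.

### 6.1 Limitations and future work

At intermediate strengths, $v_\alpha$ is given by Definition 3 and bounded by (3), but we have no closed form. Expansion (4) is not meant as an approximation at moderate $\tau$. For $k_n$ proportional to $n$ we obtain only the order. The threshold $t_0$ is fixed as $n\to\infty$.

The criterion allows empty and disconnected sets, and Algorithm 1 uses that freedom. It establishes attainability and has not been tuned for finite samples. Restricting attention to nonempty intervals may change the value at weak strengths.

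# Appendices

## A Auxiliary arguments

We write $v$ for $v_\alpha$. The letter $C$ denotes constants that may change between occurrences.

**Lemma 1 (Regularity of the Gaussian value).** The function $v$ is nonincreasing and continuous on $(0,\infty)$, and $v(\tau,\pm1)\le v(\tau)$.

*Proof.* Monotonicity is immediate. Let $|\rho|<1$, $\gamma>1$ and $d=1-\gamma^{-2}$. The density of $\mathsf N(h,\gamma^2R_\rho)$ is at least $\gamma^{-2}$ times that of $\mathsf N(h,R_\rho)$. Their total variation distance is therefore at most $d$.

If $f$ is valid and $p=d/(\alpha+d)$, then $(1-p)f(\gamma g,\vartheta)+p$ is valid. Its length is at most $L_f(\gamma m,\theta)+2d+2p$. Hence $v(\tau/\gamma^2)\le v(\tau)+4d/\alpha$, which proves continuity.

For $\rho=\pm1$ and independent $\xi\sim\mathsf N(0,I_2)$, the vector $(G+\sqrt{\gamma^2-1}\,\xi)/\gamma$ has parameters $(m/\gamma,\theta,\rho/\gamma^2)$. Thus $v(\tau,\pm1)\le v(\tau/\gamma^2)$. Let $\gamma\downarrow1$. ∎

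**Lemma 2 (Two-point inequality).** Let $\omega_\pm>0$ sum to one, and let $y>0$ satisfy $\Phi(y)\ge\max\omega_\pm$. If $\omega_+y_++\omega_-y_-\le y$, then

$$\omega_+\Phi(y_+)+\omega_-\Phi(y_-)\le\Phi(y).$$

*Proof.* By monotonicity we may take $y_+=y+\omega_-u$ and $y_-=y-\omega_+u$. The derivative of the left side in $u$ has the sign of

$$y_-^2-y_+^2=-u\{2y+(\omega_--\omega_+)u\}.$$

So the only local maximum is at $u=0$, with value $\Phi(y)$. The limits as $u\to\pm\infty$ are $\omega_\pm$. ∎

The next lemma embeds every Gaussian problem in a fixed slice.

**Lemma 3 (Converse).** Suppose a geometry satisfies $\|w\|_\infty^2/(n\kappa)\to0$. Then every sequence honest over $\mathcal P_n(\mathfrak g)$ has risk at least $v(\beta_{\mathfrak g}t_0)$ on that slice.

*Proof.* Fix $|\rho|<1$ and write $R=R_\rho$. Pass to a subsequence on which $\kappa/\nu\to\beta_{\mathfrak g}$.

**1. The family.** For $h=m(\theta,1)$ and $\omega\in\{\pm1\}^2$, set

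$$P_h(W=\omega\mid X,Z)=\frac14\Big\{1+\rho\omega_1\omega_2+\frac{w(X)H}{2\sqrt{n\nu}}\,h^\top\omega\Big\}.$$

For bounded $m$ and large $n$, these are probabilities. They arise from the following types given $X=x$.

- Always-takers with $Y(1)=y$ have mass $P_h(Y=y,D=1\mid x,Z=0)$.
- Never-takers with $Y(0)=y$ have mass $P_h(Y=y,D=0\mid x,Z=1)$.
- Compliers have mass $\Delta_D(x)=m\,w(x)/\{4e(x)(1-e(x))\sqrt{n\nu}\}$. A fraction $(1+\theta)/2$ of them have $(Y(0),Y(1))=(0,1)$, and the rest have $(1,0)$.

Set the unused potential outcomes to zero, and use the same conditional law in the target. The resulting law lies in $\mathcal P_n(\mathfrak g)$ and has

$$\theta_T=\theta,\qquad \mu=m\sqrt{\nu/n}\to0,\qquad t_n=m^2\nu/\kappa.$$

**2. Likelihood ratios.** Use $P_0$ only as a reference measure. Let $V_i=w(X_i)H_iW_i/(2\sqrt{n\nu})$ and $S_n=\sum V_i$. Since $R\omega=(1+\rho\omega_1\omega_2)\omega$, the two-sample likelihood ratio is

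$$L_n(h)=\prod_i(1+h^\top R^{-1}V_i).$$

Under $P_0$ the $V_i$ are i.i.d., centered and uniformly $o(1)$, with total covariance $R$. Hence $S_n\Rightarrow\mathsf N(0,R)$ and $\log L_n(h)=\log\ell_h(S_n)+o_P(1)$, where

$$\ell_h(g)=\exp\big(h^\top R^{-1}g-\tfrac12h^\top R^{-1}h\big).$$

By independence, $L_n(h)$ and $\ell_h(S_n)$ have bounded second moments. Thus $\mathbb E_0|L_n(h)-\ell_h(S_n)|\to0$, uniformly for bounded $h$.

**3. A limiting rule.** The measures $P_0(S_n\in dg,\ \vartheta\in C_n)\,d\vartheta$ on $\mathbb R^2\times\Theta$ are tight. Along a further subsequence they converge weakly. The limit is bounded above by $\mathsf N(0,R)\otimes\lambda$, so it has a Borel density $f\in[0,1]$ with respect to that product.

Let $u(\cdot)\ge0$ and $h(\cdot)$ be continuous on $\Theta$. Step 2 and uniform integrability give

$$\int u(\vartheta)P_{h(\vartheta)}(\vartheta\in C_n)\,d\vartheta\ \to\ \int u(\vartheta)\,\mathbb E_{h(\vartheta)}f(G,\vartheta)\,d\vartheta.\tag{6}$$

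Take $h(\vartheta)=m(\vartheta,1)$. Honesty yields $\mathbb E_{m,\vartheta}f(G,\vartheta)\ge1-\alpha$ for all rational $m>0$, outside a single Borel null set of $\vartheta$. Continuity in $m$ extends this to all $m>0$. Set $f=1$ on the null set. Then $f$ is valid and its lengths are unchanged.

Now take $u=1$ and $h\equiv m(\theta,1)$ with $m^2>\beta_{\mathfrak g}t_0$. Eventually $t_n\ge t_0$, so by (6), $L_f(m,\theta)$ is at most the risk of $(C_n)$. By continuity the same holds when $m^2=\beta_{\mathfrak g}t_0$. The risk is therefore at least $v(\beta_{\mathfrak g}t_0,\rho)$, and $\rho$ was arbitrary. ∎

For the upper bounds we isolate what is needed of the statistics.

**Definition 4 (Calibration).** Let $G_n$ and $\widehat\Sigma_n\in\mathcal S$ not depend on the first $b_n$ records. They are *calibrated* on $\mathcal Q_n$ if every sequence $P_n\in\mathcal Q_n$, indexed by infinitely many $n$, has a subsequence on which $\theta_n=\theta_T(P_n)\to\theta$ and one of the following holds.

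- **(a)** $m_n\to m<\infty$, $\widehat\Sigma_n\to\Sigma$ in probability for a fixed $\Sigma\in\mathcal S$, and $G_n\Rightarrow\mathsf N(m(\theta,1),\Sigma)$.
- **(b)** $m_n\to\infty$ and $G_n/m_n\to(\theta,1)$ in probability.

**Lemma 4 (Attainment).** Let the statistics in Algorithm 1 be calibrated on $\mathcal Q_n$, and let $\liminf\tau_n\ge\tau>0$. For some $\eta_n\to0$, the output is honest over $\mathcal Q_n$ and

$$\limsup_n\ \sup_{P\in\mathcal Q_n:\,m_n^2\ge\tau_n}\mathbb E_P\lambda(C_n)\le v(\tau).$$

*Proof.* **1. The variable $U_n$.** The $Z_i$ are i.i.d. Bernoulli with parameter in $[\varepsilon,1-\varepsilon]$. Each nontrivial Fourier coefficient of their sum modulo $K_n$ has modulus at most $\exp(-2\beta_\varepsilon b_n/K_n^2)$. Therefore

$$\sup_{0\le u\le1}|P(U_n\le u)-u|\le K_n^{-1}+K_ne^{-2\beta_\varepsilon K_n}\to0.$$

Since $U_n$ is independent of the statistics, we may treat it as uniform.

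**2. The smoothed rule.** Fix $\eta$. The weights defining $\widetilde f$ are continuous and sum to one. Where the $j$th weight is positive, $\gamma^2R_{\rho_j}-\Sigma$ has diagonal entries at least $2\eta$ and off-diagonal entry at most $\eta$ in modulus. Its eigenvalues are thus at least $\eta$.

Normal laws with such bounded covariances are uniformly continuous in total variation as functions of their parameters. Hence $\{\widetilde f(\cdot,\cdot,\vartheta):\vartheta\in\Theta\}$ is uniformly equicontinuous.

If $G^*\sim\mathsf N(m(\theta,1),\Sigma)$, the argument of $f_j$ in $\widetilde f(G^*,\Sigma,\cdot)$ has parameters $(m/\gamma,\theta,\rho_j)$. So $\mathbb E\widetilde f(G^*,\Sigma,\theta)\ge1-\alpha$ for all $m>0$. When $m^2\ge\tau$, also

$$\mathbb E\int\widetilde f(G^*,\Sigma,\vartheta)\,d\vartheta\le v(\tau/\gamma^2)+\eta.$$

**3. Limits.** In case (a), let $G_n^*\sim\mathsf N(m_n(\theta_n,1),\Sigma)$. Weak convergence is uniform over bounded equicontinuous families, so

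$$\sup_\vartheta\big|\mathbb E\widetilde f(G_n,\widehat\Sigma_n,\vartheta)-\mathbb E\widetilde f(G_n^*,\Sigma,\vartheta)\big|\to0.$$

The switch in step 4 of the algorithm adds at most $2\eta$ to the length. It can remove $\theta_n$ only if $|A_n-\theta_nB_n|>1/\eta$. This event has limiting probability at most $4\eta^2$, because $A_n-\theta_nB_n$ has a centered limit with variance at most $4$.

In case (b), the interval in step 4 is reported and covers $\theta_n$ with probability tending to one.

Apply these conclusions to nearly worst-case sequences. For fixed $\eta$, the limiting uniform coverage is at least $1-\alpha-4\eta^2$. The limiting maximal length over $m_n^2\ge\tau_n$ is at most $v(\tau/\gamma^2)+3\eta$. A diagonal choice $\eta_n\to0$ and Lemma 1 finish the proof. ∎

Holding out $o(n)$ records changes $m_n$ by a factor tending to one. In the next two lemmas we therefore write $n$ for the number of records used.

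**Lemma 5 (Weighted scores).** Let $\widehat w$ be independent of the records used. Suppose that, along every sequence in $\mathcal Q_n$,

$$\frac{\|w\|_\infty^2}{n\kappa}\to0,\qquad\int(\widehat w-w)^2dP_S^X=o_P(\kappa),\qquad\int(\widehat w-w)\Delta\,dP_S^X=o_P\big(\mu+\sqrt{\kappa/n}\big).\tag{7}$$

Then the statistics (2), computed with $\widehat w$, are calibrated.

*Proof.* First let $\widehat w=w$, and put $V_i=a_iW_i/(2\sqrt{n\nu})$. The numbers $|a_i|/(2\sqrt{n\nu})$ are bounded by a deterministic $\zeta_n\to0$.

The sums $\sum a_i^2/(4n\nu)$ and $\sum V_iV_i^\top$ have means $1$ and some $\Sigma_n\in\mathcal S$. Their entries have variance at most $\zeta_n^2$. By (1), $\sum V_i$ has mean $h_n=m_n(\theta_n,1)$ and covariance $\Sigma_n-h_nh_n^\top/n$. Pass to a subsequence on which $\theta_n$ and $\Sigma_n$ converge and $m_n$ converges in $[0,\infty]$. Lindeberg's theorem gives (a), and Chebyshev's inequality gives (b).

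Now use $\widehat a_i=\widehat w(X_i)H_i$ and condition on $\widehat w$. By (7), the change in $\sum V_i$ has mean $o_P(1+m_n)$ and variance $o_P(1)$. Also $\sum(\widehat a_i-a_i)^2=o_P(n\nu)$. By Cauchy–Schwarz, the two quadratic sums change by $o_P(1)$. ∎

**Lemma 6 (Cell statistics).** On $\mathcal N_n^{\rm reg}$, the statistics (2) with $\widehat w=\widehat p/q$ are calibrated if $k_n=o(n)$. The statistics (5) are calibrated if $k_n\log k_n=o(n)$.

*Proof.* **1. Known design.** We have $\|w\|_\infty^2\le k_n\kappa/c_-$. Multinomial variances and (1) give

$$\mathbb E\sum_x\frac{(\widehat p_x-p_x)^2}{q_x}\le\frac{k_n}{c_-N},\qquad\mathbb E\Big|\sum_x(\widehat p_x-p_x)\Delta(x)\Big|^2\le\frac{2\mu}N.\tag{8}$$

Since $\sqrt{\mu/N}\le n^{1/4}N^{-1/2}(\mu+n^{-1/2})$, all three conditions in (7) hold.

**2. Unknown design.** Let $\pi_{xz}=P(X=x,Z=z)\ge\varepsilon c_-/k_n$. Chernoff's inequality and a union bound give $\max_{x,z}|n_{xz}/(n\pi_{xz})-1|=o_P(1)$. In particular, $n_{\min}=\min n_{xz}\to\infty$ in probability. Put

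$$u_{xz}=\frac{p_x^2}{4\nu\pi_{xz}},\qquad\widehat u_{xz}=\frac{n\widehat p_x^2}{4\nu n_{xz}},\qquad\Sigma_n=\sum_{x,z}u_{xz}\operatorname{Cov}(W\mid x,z).$$

Then $\sum u_{xz}=1$, $\Sigma_n\in\mathcal S$ and $\sum a_i^2=4n\nu\sum\widehat u_{xz}$. By (8) and Cauchy–Schwarz, $\sum|\widehat u_{xz}-u_{xz}|=o_P(1)$.

Condition on the target sample and all $(X_i,Z_i)$. The statistic $G_n$ is then a sum of independent terms, with coordinates bounded by $n_{\min}^{-1/2}$. Its conditional mean is

$$(1+o_P(1))\sqrt{n/\nu}\sum_x\widehat p_x\Delta(x)=m_n(\theta_n,1)+o_P(1+m_n),$$

and its conditional covariance is $\Sigma_n+o_P(1)$.

The matrix $\widehat\Sigma_n$ averages the within-stratum empirical covariances with weights proportional to $\widehat u_{xz}$. Each has conditional mean absolute error at most $Cn_{\min}^{-1/2}$. Hence $\widehat\Sigma_n=\Sigma_n+o_P(1)$. Along convergent subsequences, the conditional Lindeberg theorem gives (a) and Chebyshev's inequality gives (b). ∎

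## B Proofs of the main results

### Proof of Theorem 1

Uniformly over $\mathcal P_n$, we have $\|w\|_\infty^2/(n\kappa)\le4k_n^2/n\to0$. By Lemma 5, the oracle statistics are calibrated on $\mathcal P_n$. They use $w$ only at sampled points, so the version of $w$ is immaterial.

The restriction $t_n\ge t_0$ implies $m_n^2\ge\beta_\varepsilon t_0$ on $\mathcal P_n$, and $m_n^2\ge t_0\kappa_n/\nu_n$ on a slice. Lemma 4 gives both upper bounds.

Lemma 3 gives the lower bound on each slice. The geometry $w\equiv1$, $e\equiv\varepsilon$ has $\beta_{\mathfrak g}=\beta_\varepsilon$, which gives the global lower bound. ∎

### Proof of Theorem 2

Write $M=\sqrt\tau$. The map $(A,\theta,\rho)\mapsto(-A,-\theta,-\rho)$ preserves the problem, so we may choose the sign of $\rho$.

**1. The bounds (3).** Take $\rho=0$ and true mean $(0,M)$. Its distance to the ray $\{m(\vartheta,1):m>0\}$ is $M|\vartheta|/\sqrt{1+\vartheta^2}$. By the Neyman–Pearson lemma, a valid rule retains $\vartheta$ with probability at least $\Phi(z_1-M|\vartheta|/\sqrt{1+\vartheta^2})$. Integrating over $\vartheta$ gives the lower bound.

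The constant rule $1-\alpha$ has length $2(1-\alpha)$. The Anderson–Rubin rule retains $\vartheta$ with probability $P(|\mathsf N(u,1)|\le z_2)$. Here $|u|\ge m|\vartheta-\theta|/2$, since $\operatorname{Var}(A-\vartheta B)\le4$. That probability decreases in $|u|$ and integrates to $2z_2$ over $u\in\mathbb R$. The length is thus at most $4z_2/m$.

**2. The closed form.** Let $0\le\rho<1$ and $b=\sqrt{1+\rho}-1\in[0,\sqrt2-1)$. Write

$$A-\vartheta B=(1-\vartheta)\frac{B+A}2-(1+\vartheta)\frac{B-A}2.$$

The two fractions are independent, with variances $(1+b)^2/2$ and $(1-\rho)/2$. The second variance is at most $(1-b)^2/2$, because $\sqrt{1+\rho}+\sqrt{1-\rho}\le2$. Add independent centered normal noise to the second fraction to raise its variance to $(1-b)^2/2$. The resulting score $\Psi(\vartheta)$ has mean $m(\theta-\vartheta)$ and variance

$$s(\vartheta)^2=(1+b^2)(1+\vartheta^2)-4b\vartheta.$$

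We now pair the null values. For $x\in[0,1]$, define

$$S(x)=\sqrt{1-b^2+(1+b^2)x^2},\qquad\vartheta_\pm(x)=\pm x+\frac{2b-\sqrt2\,b\,S(x)}{1+b^2}.$$

Note that $\sqrt2\,x\le S(x)\le\sqrt{1+x^2}$. Substitute $\vartheta_\pm$ into the identity

$$(1+b^2)s(\vartheta)^2=\{(1+b^2)\vartheta-2b\}^2+(1-b^2)^2,$$

and differentiate $\vartheta_\pm$. This gives

$$s_\pm:=s(\vartheta_\pm)=S\mp\sqrt2\,bx>0,\qquad\vartheta_\pm'=\pm s_\pm/S.$$

So $\vartheta_+$ and $\vartheta_-$ move monotonically from a common point $\vartheta_0$ to $+1$ and $-1$. The weights $\omega_\pm=s_\pm/(2S)$ sum to one and are at most $(1+b)/2\le2^{-1/2}$.

Retain $\vartheta\ge\vartheta_0$ when $\Psi(\vartheta)\ge-z_1s(\vartheta)$. Retain $\vartheta<\vartheta_0$ when $\Psi(\vartheta)\le z_1s(\vartheta)$. Averaging over the added noise gives a valid rule. Its length is

$$2\int_0^1\{\omega_+\Phi(y_+)+\omega_-\Phi(y_-)\}\,dx,\qquad y_\pm=z_1\mp\frac{m(\vartheta_\pm-\theta)}{s_\pm}.$$

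The parameter $\theta$ cancels from the weighted mean. For every $m\ge M$,

$$\omega_+y_++\omega_-y_-=z_1-\frac{mx}{S(x)}\le z_1-\frac{Mx}{\sqrt{1+x^2}}=:y(x).$$

Under the stated condition, $y(x)\ge z_1-\sqrt{\tau/2}\ge\Phi^{-1}(2^{-1/2})>0$. Lemma 2 bounds the integrand by $\Phi(y(x))$. Thus $v(\tau,\rho)$ is at most the left side of (3), for every $\rho$.

In the last two steps, put $z=z_2$ and $\delta=M^{-1/3}$, so that $\delta^2=\tau^{-1/3}$.

**3. The lower bound in (4).** By Lemma 1 it suffices to treat $\rho=-1$. Restrict attention to

$$m=M+u,\qquad\theta(u)=\frac{M-u}{M+u},\qquad u\ge0.$$

Then $A+B=2M$, and the data reduce to $B-M\sim\mathsf N(u,1)$.

*The prior.* Let $\psi\in C_c^\infty(0,\infty)$ be positive on an open interval $I$ and zero elsewhere, with $\int\psi^2=1$. Give $\delta u$ the prior density $\psi^2$. The marginal density of $\delta(B-M)$ is

$$F(x)=\mathbb E\,\psi(x+\delta\xi)^2,\qquad\xi\sim\mathsf N(0,1).$$

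By Minkowski's inequality, $\sqrt F$ is Lipschitz with constant $\|\psi'\|_\infty$. Also $F\to\psi^2$ uniformly, together with two derivatives.

Given a valid rule, let $f_x(y)$ be its probability of retaining $\theta(x/\delta)$ when $B-M=x/\delta+y$. Validity gives $\int f_x\varphi\ge1-\alpha$. Since $|\theta'(u)|=2M/(M+u)^2$, the prior average of the length is at least

$$\frac2M\int_I(1+\delta^2x)^{-2}\int f_x(y)F(x+\delta y)\,dy\,dx.\tag{9}$$

Put $Q(y)=\varphi(y)/\varphi(z)$. Then $\int(f_x-\mathbf 1_{[-z,z]})Q\ge0$. The inner integral in (9) is therefore at least $\int_{-z}^zF(x+\delta y)\,dy-\mathcal D(x)$, where

$$\mathcal D(x)=\int_{|y|>z}\{F(x)Q(y)-F(x+\delta y)\}_+dy+\int_{|y|\le z}\{F(x+\delta y)-F(x)Q(y)\}_+dy.$$

*A uniform bound on $\mathcal D$.* Write $r=\sqrt{F(x)}$. By the Lipschitz property, both integrands vanish unless $r\,|\sqrt{Q(y)}-1|\le C\delta|y|$.

- For $|y|>z+1$, this forces $r\le C\delta|y|$. The integrand is then at most $C\delta^2y^2Q(y)$.
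- For $|y|\le z+1$, it forces $\big||y|-z\big|\le C\delta/r$. The integrand is at most $|F(x+\delta y)-F(x)|\le C(r\delta+\delta^2)$.

Hence $\mathcal D(x)\le C\delta^2$ uniformly in $x$.

*The pointwise limit.* Fix $x\in I$, so that $r\to\psi(x)>0$. The first range now requires $|y|\ge r/(C\delta)$ and contributes $o(\delta^2)$. In the second range, $y=\pm(z+\delta t)$ with $t$ bounded, and

$$F(x)Q(y)-F(x+\delta y)=-\delta z\{\psi(x)^2t\pm2\psi(x)\psi'(x)\}+o(\delta).$$

Each sign contributes a triangle of area $2z\psi'(x)^2\delta^2+o(\delta^2)$. By dominated convergence,

$$\int_I\mathcal D=4z\delta^2\int\psi'^2+o(\delta^2).$$

*The main term.* The function $(2z)^{-1}\int_{-z}^zF(x+\delta y)\,dy$ is the density of $X_0+\delta\xi'$. Here $X_0$ has density $\psi^2$, and $\xi'$ is an independent sum of a normal and a uniform variable. Because $\psi(x)^2\le C\operatorname{dist}(x,I^c)^2$, the mass outside $I$ is $O(\delta^3)$. So (9) is at least

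$$\frac{4z}M\Big\{1-2\delta^2\int(\psi'^2+x\psi^2)\,dx+o(\delta^2)\Big\}.$$

The function $\psi_0(x)=\mathrm{Ai}(x-\mathsf a)$ vanishes at zero, is positive on $(0,\infty)$, and solves $-\psi_0''+x\psi_0=\mathsf a\psi_0$. Normalized smooth cutoffs of $\psi_0$ bring the integral arbitrarily close to $\mathsf a$. This proves the lower bound.

**4. The upper bound in (4).** Fix $0<r<r'<\mathsf a$.

*The shift.* The function $h_0(x)=2\mathrm{Ai}'(x-r')/\mathrm{Ai}(x-r')$ is smooth on a neighborhood of $[0,\infty)$. It satisfies $h_0'+h_0^2/2=2(x-r')$ and is $O(\sqrt x)$ at infinity.

Multiply it by a smooth cutoff $\chi\in[0,1]$ compactly supported in that neighborhood. Take $\chi=1$ on $[0,K]$, $\chi=0$ beyond $2K$, and $|\chi'|\le2/K$ on $[0,\infty)$. There $|\chi'h_0|=O(K^{-1/2})$. For large $K>\mathsf a$, the product $h=\chi h_0\in C_c^\infty(\mathbb R)$ satisfies

$$h'(x)+h(x)^2/2\le2(x-r)\qquad(x\ge0).\tag{10}$$

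Let $\operatorname{cv}(u)$ be the $1-\alpha$ quantile of $|\mathsf N(u,1)|$. Implicit differentiation gives $\operatorname{cv}(u)=z(1+u^2/2)+O(u^4)$.

*The rule.* Take $-1<\rho\le0$, and now let

$$s(\vartheta)=\sqrt{1-2\rho\vartheta+\vartheta^2},\qquad T=\frac{A-\vartheta B}s,\qquad J=-T'=\frac{B+s'T}s,\qquad x=\delta\Big(J-\frac M2\Big).$$

Retain $\vartheta$ when $|T-\delta h(x)|\le\operatorname{cv}(\delta h(x))$, all evaluated at $\vartheta$. Since $\operatorname{Cov}(B,T)=-s'$, the variables $J(\vartheta)$ and $T(\vartheta)$ are independent. Conditioning on $J(\theta)$ shows that coverage is exactly $1-\alpha$.

*Localization.* Let $\ell=\log M$, and work on the event $|A-m\theta|\le\ell$, $|B-m|\le\ell$. Its complement has probability $o(M^{-2})$. All estimates below are uniform on this event and in $\rho$, $\theta$ and $m\ge M$.

On $\Theta$ we have $s\le2$ and $|s'|\le1$. A retained point has $|T|\le z+O(\delta)$. For large $M$ it therefore lies in

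$$I_\theta=\{\vartheta\in\Theta:|\vartheta-\theta|\le3\ell/m\}.$$

If $m/s(\theta)\ge M$, the length is at most

$$\frac{2\{z+O(\delta)\}\{s(\theta)+3\ell/m\}}{m-\ell}\le\frac{2z+o(1)}M,$$

which is below the bound sought.

*The remaining case.* Otherwise $s(\theta)>1$ and $m<2M$. Put

$$x_0=\delta\Big\{\frac m{s(\theta)}-\frac M2\Big\}\ge0,\qquad \sigma=\frac{2s'(\theta)}{s(\theta)}.$$

On $I_\theta$ we have $s\ge1/2$, $s''=O(1)$, $T=O(\ell)$ and $J=m/s(\theta)+O(\ell)$. So $T$ is strictly decreasing there, and $x=x_0+o(1)$. The identity $(sT)''=0$ gives

$$\frac{dx}{dT}=\delta\Big(\frac{2s'}s-\frac{s''T}{sJ}\Big)=\delta\{\sigma+o(1)\}.$$

Let $\vartheta_1<\vartheta_2$ be retained, with values $T_j,x_j$. Then

$$T_1-T_2\le\operatorname{cv}(\delta h(x_1))+\operatorname{cv}(\delta h(x_2))+\delta\{h(x_1)-h(x_2)\}.$$

The last term is $\delta^2\sigma h'(x_0)(T_1-T_2)+o(\delta^2)$. Solve for $T_1-T_2$, and divide by

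$$\inf_{I_\theta}J\ge\frac M2(1+2\delta^2x_0)\{1-o(\delta^2)\}.$$

This yields

$$\vartheta_2-\vartheta_1\le\frac{4z}M\cdot\frac{1+\delta^2\{h(x_0)^2/2+\sigma h'(x_0)\}+o(\delta^2)}{1+2\delta^2x_0}.\tag{11}$$

If $x_0>2K$, the terms in $h$ vanish. The last fraction in (11) is then at most $1-4K\delta^2+o(\delta^2)$.

If $x_0\le2K$, then $s(\theta)\ge2/(1+4K\delta^2)$. Since $\rho\le0$, this forces $\theta\to1$ and $\rho\to-1$, so $\sigma\to1$. By (10), the fraction is at most $1-2r\delta^2+o(\delta^2)$.

In every case the expected length is at most $(4z/M)\{1-2r\delta^2+o(\delta^2)\}$. Let $r\uparrow\mathsf a$. ∎

### Proof of Theorem 3

On $\mathcal N_n$ we have $m_n^2=t_n$, and on $\mathcal N_n^{\rm reg}$ we have $m_n^2\ge\beta_\varepsilon t_n$. Lemmas 4 and 6 give the upper bounds.

For the lower bounds, apply Lemma 3 to uniform cells with $w\equiv1$. The slice with $e\equiv1/2$ lies in $\mathcal N_n$ and has $\beta_{\mathfrak g}=1$. The slice with $e\equiv\varepsilon$ lies in $\mathcal N_n^{\rm reg}$ and has $\beta_{\mathfrak g}=\beta_\varepsilon$. ∎

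### Proof of Theorem 4

**1. At most linear growth.** The lower bound just proved holds for any $k_n$. For the upper bound, we use the Chebyshev inversion of CausalSmith [2026] with a conditional radius. Let

$$(\widehat A,\widehat B)=\frac1n\sum_i\widehat w(X_i)H_i(Y_i,D_i),\qquad\widehat\kappa=\sum_x\frac{\widehat p_x^2}{q_x},\qquad\widehat r^{\,2}=\frac8\alpha\Big(\frac{\widehat\kappa}{\varepsilon^2n}+\frac1N\Big).$$

Report $\{\vartheta\in\Theta:|\widehat A-\vartheta\widehat B|\le\widehat r\}$.

Given the target sample, $\widehat A-\theta_T\widehat B$ has variance at most $4\widehat\kappa/(\varepsilon^2n)$. Its conditional mean is centered and has variance at most $4/N$. Hence $\mathbb E[(\widehat A-\theta_T\widehat B)^2/\widehat r^{\,2}]\le\alpha$, which gives coverage.

By (8), $\mathbb E\widehat\kappa\le\kappa+k_n/(c_-N)\le C\kappa$. So $\mathbb E\widehat r^{\,2}$ and $\operatorname{Var}\widehat B$ are at most $C\kappa/n$, while $\mathbb E\widehat B=\mu$. The length is at most

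$$4\widehat r/\mu+2\cdot\mathbf 1\{|\widehat B-\mu|>\mu/2\},$$

whose mean is at most $C(t_n^{-1/2}+t_n^{-1})$. The length is also at most $2$, and the claim follows.

**2. Faster growth: the laws.** The set that equals $\Theta$ when $U_n\le1-\alpha$, and is empty otherwise, gives the upper bound. For the lower bound it suffices to treat $\mathcal N_n$. Write $k=k_n$ and work along a subsequence with $k/n\to\infty$. Put

$$r=\big\lceil(k/2)\sqrt{t_0/n}\,\big\rceil,\qquad\mu_0=2r/k,$$

so that $t_0\le n\mu_0^2=O(1)$.

There are three cell types. In type $\pm1$, everyone is a complier with effect $\pm1$. In type $0$, always-takers and never-takers are equally frequent and outcomes are fair coins.

Draw $\zeta\in\{-1,0,1\}^k$ uniformly among vectors with $r$ entries of each nonzero sign. For $\vartheta\in\Theta$, let $P_{\zeta,\vartheta}$ give cell $x$ the type $\zeta_x$ in both populations and the weight $w(x)=1+\vartheta\zeta_x$. This law lies in $\mathcal N_n$, with $\mu=\mu_0$ and $\theta_T=\vartheta$.

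Let $\overline P$ have $w\equiv1$, and let each of its cells mix the types $-1,0,1$ in proportions $\mu_0/2,\ 1-\mu_0,\ \mu_0/2$. Then $\overline P\in\mathcal N_n$ and $t_n(\overline P)\ge t_0$.

**3. Faster growth: the second moment.** Let $g_s$ be the mass function of $(Z,D,Y)$ in type $s$, and let $\overline g$ be the mixture. For large $n$, $\overline g\ge1/16$. For $s,s'\in\{\pm1\}$ and an independent copy $\zeta'$ of $\zeta$, put

$$c_{ss'}=\sum\frac{(g_s-g_0)(g_{s'}-g_0)}{\overline g}=O(1),\qquad\Xi_{ss'}=\#\{x:\zeta_x=s,\ \zeta_x'=s'\}-\frac{r^2}k.$$

Consider the product of the likelihood ratios of $P_{\zeta,\vartheta}$ and $P_{\zeta',\vartheta}$ with respect to $\overline P$. Its mean under $\overline P$, for one source record and for one target record respectively, is

$$1+\frac1k\sum_{s,s'}c_{ss'}\Xi_{ss'}\qquad\text{and}\qquad1+\frac{\vartheta^2}k\sum_{s,s'}ss'\,\Xi_{ss'}.$$

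Let $P_\vartheta$ be the mixture over $\zeta$ of the two-sample laws. The inequality $1+u\le e^u$ gives

$$1+\chi^2(P_\vartheta\,\|\,\overline P)\le\mathbb E\exp\Big(\sum_{s,s'}u_{ss'}\Xi_{ss'}\Big),$$

with deterministic coefficients $|u_{ss'}|\le Cn/k$.

Each count is hypergeometric. By Hoeffding [1963, Theorem 4], the mean of a continuous convex function of it is at most the corresponding mean for $\mathrm{Binomial}(r,r/k)$. Thus $\mathbb Ee^{u\Xi_{ss'}}\le\exp(u^2r^2/k)$ for $|u|\le1$. Hölder's inequality now gives, uniformly in $\vartheta$,

$$1+\chi^2(P_\vartheta\,\|\,\overline P)\le\exp(Cn^2r^2/k^3)\le\exp(Cn/k)\to1.$$

Honesty gives $P_\vartheta(\vartheta\in C_n)\ge1-\alpha-o(1)$ uniformly in $\vartheta$. By the last display, the same holds under $\overline P$. Integrating over $\Theta$ yields $\mathbb E_{\overline P}\lambda(C_n)\ge2(1-\alpha)-o(1)$. ∎

### Proof of Proposition 1

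Fit $\widehat w$ on records disjoint from those used in steps 1 and 2 of Algorithm 1. The first condition in (7) holds as in Theorem 1. The hypothesis and (1) give

$$\int(\widehat w-w)^2dP_S^X\le\epsilon_n^2\kappa,\qquad\Big|\int(\widehat w-w)\Delta\,dP_S^X\Big|\le\sqrt2\,\epsilon_n\mu.$$

Lemmas 4 and 5 then give an honest sequence with risk at most $v(\beta_\varepsilon t_0)=V^\star(t_0)$. ∎
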